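# Sharp exponents for the control discretization in the discontinuous Galerkin method for box-constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discontinuous Galerkin method of degree $r$ for optimal control problems of ordinary differential equations, with controls that are piecewise polynomials of degree $r$ obeying pointwise bounds. If the optimal control can be approximated with order $a$, an estimate of Choi and Choi bounds the contribution of the control discretization by $O(h^{a/2})$. Assuming quadratic growth of the cost and an optimal control of bounded variation, we find the exponent that replaces $a/2$. For $a\ge2$ it is $\frac{2r+2}{4r+3}a$ on arbitrary partitions. If also $r\ge1$, and both errors are measured on the best partitions with $N$ intervals, it is $\frac23a$. Linear-quadratic examples give matching lower bounds up to logarithmic factors, and the second lower bound holds on every partition. Under repeated bisection the full order $a$ is retained, apart from an arbitrarily small loss at half-integers. We also find the exponents for Hölder continuous multipliers.

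## 1. Introduction

This paper concerns the fully discrete discontinuous Galerkin (DG) approximation of the problem

$$\text{Minimize } j(u):=\int_0^T g(t,x(t),u(t))\,dt \tag{1.1}$$

subject to

$$x'(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u\in\mathcal U_{ad}. \tag{1.2}$$

The state takes values in $\mathbb R^d$, and

$$\mathcal U_{ad}:=\{u\in L^\infty(0,T;\mathbb R^m):0\le u_i\le1,\ 1\le i\le m\}.$$

Any nondegenerate box reduces to this one by an affine change of the control. As in [6], we suppose that $f,g\in C([0,T];W^{3,\infty}(\mathbb R^d\times U))$ for every compact $U\subset\mathbb R^m$.

Choi and Choi [6] analyzed the DG method of degree $r$ for this problem. Suppose that the optimal state and its adjoint lie in $W^{k_1,\infty}$ and $W^{k_2,\infty}$, and that admissible discrete controls approximate the optimal control $\bar u$ with order $a$ in $L^2$. Their Theorem 6.2 states that

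$$\|\bar u-\bar u_h\|_{L^2}=O(h^{\min\{k,\,a/2\}}),\qquad k:=\min\{r+1,k_1,k_2\}, \tag{1.3}$$

and that $a/2$ improves to $a$ when $j'(\bar u)=0$. Their experiments have no control bounds, so they do not test the exponent $a/2$.

Square roots of this kind go back to Falk's estimate for variational inequalities [8]; see Casas and Tröltzsch [5] for nonlinear control problems. The loss is known to disappear in several situations. Kirby and Shapero [12] prove quasi-optimality of bound-constrained approximations when the multiplier vanishes. Gaspoz, Kreuzer, Veeser and Wollner [9] prove quasi-best approximation for Hinze's variational discretization [11]. For piecewise linear controls, the order $3/2$ is obtained under structural assumptions on the optimal control [1, 4, 13]. We know of no earlier work that determines the true loss for piecewise polynomial controls with box constraints. The question also bears on mesh refinement methods such as [10]: if few intervals suffice to represent $\bar u$, do few intervals suffice to compute it?

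We answer both questions, assuming quadratic growth of $j$ at $\bar u$ and bounded variation of $\bar u$. Nothing is assumed about the active set. For $r\ge1$ and $a\ge2$, the exponent $a/2$ in (1.3) is replaced as follows.

| Partitions | Best admissible approximation | Exponent replacing $a/2$ |
|---|---|---|
| arbitrary | $O(h^a)$ | $\frac{2r+2}{4r+3}\,a$ |
| best with $N$ intervals | $O(N^{-a})$ | $\frac23\,a$, as a power of $1/N$ |
| repeated bisection | $O(h^a)$ | $a$, or any smaller number if $a$ is a half-integer |

None of these exponents can be increased. Thus $a/2$ can be improved for each degree, but for $a\geq 2$ it is the best exponent valid for all degrees. The second row shows that a third of the order can be lost however the partition is chosen. Smaller losses, which we also determine, persist for data that are Lipschitz continuous in time. Our examples have infinitely many active intervals, and we claim no loss for smooth data.

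The loss comes from intervals on which a bound is active on a small fraction $\theta$ of the length. There the method can stay near the best polynomial and pay a cost that is linear in its distance from the bound, or it can lie on the bound throughout. The Remez inequality compares these two costs, and the examples balance them.

We write $I=(0,T)$, $\|\cdot\|=\|\cdot\|_{L^2(I)}$ and $\|\cdot\|_Q=\|\cdot\|_{L^2(Q)}$. The constants $c,C>0$ may depend on the problem and on $r$, but not on the partition. We write $A\simeq A'$ if $cA\le A'\le CA$.

Section 2 describes the method and states the results. Section 3 reduces the error estimate to an approximation problem. Sections 4 and 5 prove the upper bounds, and Section 6 constructs the examples. Appendix A estimates the derivatives of the cost functionals.

## 2. DG formulation

Let $\mathcal T$ be a partition of $I$ into intervals $I_n=(t_{n-1},t_n)$, $1\le n\le N$, of maximal length $h$. Let $X_h^r$ denote the piecewise polynomials of degree at most $r\ge0$, with no continuity imposed. With one-sided limits $\varphi_n^\pm$ at $t_n$, put

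$$B(x,\varphi):=\sum_{n=1}^N(x',\varphi)_{I_n}+\sum_{n=1}^{N-1}(x_n^+-x_n^-,\varphi_n^+)+(x_0^+,\varphi_0^+).$$

For small $h$, each $u\in\mathcal U_{ad}$ has a unique discrete state $x_h\in X_h^r$, defined by

$$B(x_h,\varphi)=(f(\cdot,x_h,u),\varphi)_I+(x_0,\varphi_0^+)\qquad\forall\,\varphi\in X_h^r;$$

see [14]. Set $j_h(u):=\int_Ig(t,x_h,u)\,dt$. The adjoint states $\lambda$ and $\lambda_h\in X_h^r$ solve

$$-\lambda'=\partial_xf(\cdot,x,u)^\top\lambda-\partial_xg(\cdot,x,u),\qquad\lambda(T)=0,$$

$$B(\varphi,\lambda_h)=(\varphi,\partial_xf(\cdot,x_h,u)^\top\lambda_h-\partial_xg(\cdot,x_h,u))_I\qquad\forall\,\varphi\in X_h^r.$$

By [6, Lemmas 3.2 and 3.4], the $L^2$ gradients are

$$j'(u)=\partial_ug(\cdot,x,u)-\partial_uf(\cdot,x,u)^\top\lambda,\qquad j_h'(u)=\partial_ug(\cdot,x_h,u)-\partial_uf(\cdot,x_h,u)^\top\lambda_h. \tag{2.1}$$

We call $\mu:=j'(\bar u)$ the multiplier. It is always bounded.

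**Assumption 1.** The control $\bar u\in\mathcal U_{ad}$ has bounded variation. Its state $\bar x$ and adjoint state $\bar\lambda$ lie in $W^{k_1,\infty}$ and $W^{k_2,\infty}$ for integers $k_1,k_2\ge1$. There are $\gamma,R_0>0$ such that

$$j(u)\ge j(\bar u)+\gamma\|u-\bar u\|^2\qquad\text{for all }u\in\mathcal U_{ad}\text{ with }\|u-\bar u\|\le R_0. \tag{2.2}$$

Finally, a number $\beta\in[0,1]$ is given, and $\mu$ is $\beta$-Hölder continuous if $\beta>0$.

The choice $\beta=0$ imposes nothing on $\mu$ and corresponds to [6]. There, (2.2) is derived from coercivity of $j''(\bar u)$. We assume it directly, because the well-known two-norm discrepancy can invalidate that implication: consider $j(u)=\int_I(u^2-1)^2$ with $|u|\le2$ and $\bar u=1$. Our examples satisfy both conditions.

The discrete controls are $\mathcal U_h:=X_h^r\cap\mathcal U_{ad}$, where $X_h^r$ is now $\mathbb R^m$-valued. Following [6, Theorem 6.1], we let $\bar u_h$ be any minimizer of $j_h$ over $\{u\in\mathcal U_h:\|u-\bar u\|\le R_0\}$. For small $h$ this compact set is nonempty, since it contains the piecewise averages of $\bar u$. We compare

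$$e(\mathcal T):=\|\bar u-\bar u_h\|\qquad\text{and}\qquad E(\mathcal T):=\min_{v\in\mathcal U_h}\|\bar u-v\|.$$

Define

$$\sigma:=\frac{2r+2+2\beta}{4r+3+2\beta},\qquad\tau:=\frac{r+1+\beta}{3r+2+\beta},\qquad a_0:=\frac{1+\beta}2,$$

$$\rho:=\max\{\beta+\sigma(a-\beta),\ a_0+\tau(a-a_0)\}. \tag{2.3}$$

Then $\rho>a/2$, and $\rho<a$ exactly when $a>a_0$. If $\beta=0$ and $a\ge2$, then $\rho=\frac{2r+2}{4r+3}a$. If $\beta=1$ and $a\ge1$, then $\rho=1+\frac{2r+4}{4r+5}(a-1)$.

Our first result holds on all sufficiently fine partitions.

**Theorem 2.1.** *Under Assumption 1, there are $C,h_0>0$ such that every partition with $h\le h_0$ satisfies*

$$e\le C\Big(h^k+E+\min\big\{h^{\beta(1-\sigma)}E^\sigma,\ h^{a_0(1-\tau)}E^\tau\big\}\Big).$$

*In particular, if $E=O(h^a)$ along a family of partitions, then $e=O(h^{\min\{k,a,\rho\}})$ along that family.*

For the lower bounds we use the scalar problems

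$$\text{Minimize }\frac12\int_0^1x^2+(u-w)^2\,dt,\qquad x'=u-w_+,\quad x(0)=0,\quad0\le u\le1, \tag{2.4}$$

where $w_\pm=\max\{\pm w,0\}$. We call (2.4) a *model problem of class $\beta$* if $w\le1$ is continuous, $w_+$ has bounded variation, and $w$ is $\beta$-Hölder continuous when $\beta>0$. Section 6.1 shows that such a problem satisfies Assumption 1 with $R_0=1$ and $\bar x=\bar\lambda=0$, and that $\bar u_h$ is the unique discrete local solution.

**Theorem 2.2.** *Let $r\ge0$, $\beta\in[0,1]$ and $a>a_0$. There are a model problem of class $\beta$ and a sequence of partitions with $h\to0$, uniform if $r\ge1$, along which*

$$E\le Ch^a\qquad\text{and}\qquad e\ge\frac{c\,h^\rho}{|\log h|}.$$

Next we allow the partition to be adapted to the problem. Let $E_N$ be the infimum of $E(\mathcal T)$ over all partitions with at most $N$ intervals.

**Theorem 2.3.** *Let $r\ge1$, $\beta\in[0,1]$ and $a>\frac{3+\beta}{2+2\beta}$, and set*

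$$\rho_*:=\frac{(2+2\beta)a+\beta}{3+2\beta}.$$

*(i) If Assumption 1 holds and $E_N=O(N^{-a})$, then for every large $N$ some partition with at most $N$ intervals satisfies $e\le CN^{-\min\{k,\rho_*\}}$.*

*(ii) There is a model problem of class $\beta$ with $E_N=O(N^{-a})$ such that, for every $N$, every partition with $N$ intervals satisfies*

$$e\ge\frac{c\,N^{-\rho_*}}{(\log2N)^4}.$$

The condition on $a$ says that $\rho_*>1$. For $\beta=0$ it reads $a>3/2$, and then $\rho_*=2a/3$.

The mesh sizes in our proof of Theorem 2.2 decrease very rapidly. The last result shows that no power of $h$ is lost if the approximation order holds at every level of a uniform refinement.

**Theorem 2.4.** *(i) Let Assumption 1 hold. Let $\mathcal T_{l+1}$ be obtained by bisecting every interval of $\mathcal T_l$, starting from any partition $\mathcal T_0$, and suppose that $E=O(h^a)$ along this sequence for some $a>0$. Then*

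$$e=O(h^{\min\{k,a\}})\qquad\text{if }a\notin\{\tfrac32,\tfrac52,\dots\}.$$

*In the remaining cases, $e=O(h^{\min\{k,a'\}})$ for every $a'<a$.*

*(ii) Let $a=n+\frac12$ for an integer $1\le n\le r$. There is a model problem of class $0$ such that $E\le Ch^a$ on all uniform dyadic partitions, while $e\ge ch^a|\log h|$ on infinitely many of them.*

## 3. Reduction to an approximation problem

Assumption 1 is in force in Sections 3–5, and we take $h\le1$.

**Lemma 3.1.** *For $u\in\mathcal U_{ad}$ and small $h$,*

$$\|j'(u)-\mu\|\le C\|u-\bar u\|,\qquad\|j'(u)-j_h'(u)\|\le C(h^k+h\|u-\bar u\|).$$

*Proof.* See Appendix A. ∎

By (2.2), $(\mu,u-\bar u)_I\ge0$ for all $u\in\mathcal U_{ad}$. Hence, almost everywhere,

$$\bar u_i=0\ \text{ where }\mu_i>0,\qquad\bar u_i=1\ \text{ where }\mu_i<0. \tag{3.1}$$

For $v\in\mathcal U_{ad}$ we therefore have

$$\Phi(v):=\|v-\bar u\|^2+(\mu,v-\bar u)_I=\sum_{i=1}^m\int_I|v_i-\bar u_i|^2+|\mu_i||v_i-\bar u_i|\,dt.$$

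The next lemma adapts the estimates of [5, 8] to our setting.

**Lemma 3.2.** *For small $h$ and every $v\in\mathcal U_h$, we have $e^2\le C(h^{2k}+\Phi(v))$.*

*Proof.* Since $e\le R_0$, we may assume that $\|v-\bar u\|\le R_0$, so that $j_h(\bar u_h)\le j_h(v)$. Put $D(u):=(j-j_h)(u)-(j-j_h)(\bar u)$. Integrating Lemma 3.1 along segments gives

$$|D(u)|\le C(h^k\|u-\bar u\|+h\|u-\bar u\|^2),\qquad j(v)-j(\bar u)\le C\Phi(v).$$

It follows from (2.2) that

$$\gamma e^2\le j(\bar u_h)-j(\bar u)\le j(v)-j(\bar u)+D(\bar u_h)-D(v)\le C\big(\Phi(v)+h^{2k}+h^ke+he^2\big).$$

For small $h$, Young's inequality gives the assertion. ∎

Both $\Phi$ and the constraints split over components and intervals. We therefore treat one component at a time and drop its index. For an interval $Q$, let $\Phi_Q$ be the part of $\Phi$ coming from $Q$. Let $p_Q$ be the best $L^2(Q)$ approximation of $\bar u$ among polynomials of degree at most $r$ with values in $[0,1]$ on $Q$. Put $E_Q:=\|\bar u-p_Q\|_Q$.

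**Lemma 3.3.** *Let $Q\subset I$ be an interval.*

*(a) For $b\in\{0,1\}$ we have $\Phi_Q(b)\le C\|\bar u-b\|_Q^2$.*

*(b) Let $A$ be $Q\cap\{\mu>0\}$ or $Q\cap\{\mu<0\}$. If $0<|A|<|Q|$, then $|\mu|\le C|A|^\beta$ on $A$.*

*(c) If $A\subset Q$ has measure $\theta|Q|>0$ and $p$ is a polynomial of degree at most $r$, then*

$$\int_A|p|^s\,dt\ge c\,\theta^{rs+1}|Q|\sup_Q|p|^s,\qquad s=1,2.$$

*Proof.* By (3.1), $|\bar u-b|\in\{0,1\}$ where $\mu\ne0$. This gives (a).

Part (b) is trivial for $\beta=0$. For $\beta>0$, each component of $A$ has length at most $|A|$ and has an endpoint where $\mu$ vanishes.

For (c) we use the Remez inequality [2, Section 5.1] in the form

$$\sup_Q|p|\le\big(4|Q|/|A'|\big)^r\sup_{A'}|p|\qquad(A'\subset Q\text{ measurable},\ |A'|>0).$$

It shows that the subset of $Q$ where $|p|<(\theta/8)^r\sup_Q|p|$ has measure at most $|A|/2$. Integrating over the rest of $A$ gives (c). ∎

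## 4. Convergence results for arbitrary and adapted partitions

Replacing an approximant by the bound near the active set is a familiar device [1, 4]. In the first proof we make this replacement only when it is the cheaper choice.

*Proof of Theorem 2.1.* Fix $Q\in\mathcal T$. Put $\varepsilon:=|Q|^{-1/2}E_Q$, and let $V_Q$ be the essential oscillation of $\bar u$ on $Q$. We claim that some $v\in\{p_Q,0,1\}$ satisfies

$$|Q|^{-1}\Phi_Q(v)\le\varepsilon^2+C\min\big\{h^{2\beta(1-\sigma)}\varepsilon^{2\sigma},\ (h^\beta V_Q)^{1-\tau}\varepsilon^{2\tau}\big\}. \tag{4.1}$$

Let $A$ be whichever of $Q\cap\{\mu>0\}$ and $Q\cap\{\mu<0\}$ has the larger measure, and write $|A|=\theta|Q|$. If $\theta=0$, take $v=p_Q$. Otherwise $\bar u$ equals a constant $b\in\{0,1\}$ on $A$, and

$$M:=|Q|^{-1/2}\|\bar u-b\|_Q\le V_Q.$$

If $M=0$, take $v=b$. We may thus assume that $M>0$, and then $\theta<1$.

On $A$ we have $p_Q-b=p_Q-\bar u$. Lemma 3.3(c) gives $\sup_Q|p_Q-b|\le C\theta^{-r-1/2}\varepsilon$, and hence

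$$M\le C\theta^{-r-1/2}\varepsilon. \tag{4.2}$$

By Lemma 3.3(b), $|Q|^{-1/2}\|\mu\|_Q\le Ch^\beta\theta^{\beta+1/2}$. Put $\kappa:=\frac{2\beta+1}{2r+1}$. The Cauchy–Schwarz inequality and (4.2) yield

$$|Q|^{-1}\Phi_Q(p_Q)\le\varepsilon^2+Ch^\beta\theta^{\beta+1/2}\varepsilon\le\varepsilon^2+Ch^\beta\varepsilon^{1+\kappa}M^{-\kappa}.$$

On the other hand, $|Q|^{-1}\Phi_Q(b)\le CM^2$ by Lemma 3.3(a). For every $s\in[0,1]$, the better of these two choices satisfies

$$|Q|^{-1}\Phi_Q(v)\le\varepsilon^2+CM^{2s}\big(h^\beta\varepsilon^{1+\kappa}M^{-\kappa}\big)^{1-s}.$$

Note that $\sigma=\frac{1+\kappa}{2+\kappa}$ and $\tau=\frac{1+\kappa}{3+\kappa}$. For $s=\frac\kappa{2+\kappa}$ the last term is $Ch^{2\beta(1-\sigma)}\varepsilon^{2\sigma}$. For $s=\tau$ it is $C(h^\beta M)^{1-\tau}\varepsilon^{2\tau}$. This proves (4.1).

Multiply (4.1) by $|Q|$ and sum over $Q$. We have $\sum|Q|\varepsilon^2\le E^2$ and $\sum|Q|=T$, while bounded variation gives $\sum|Q|V_Q\le Ch$. By Hölder's inequality,

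$$\Phi(v)\le CE^2+C\min\big\{h^{2\beta(1-\sigma)}E^{2\sigma},\ h^{(1+\beta)(1-\tau)}E^{2\tau}\big\}.$$

Lemma 3.2 completes the proof. ∎

If nodes may be added, we can move $p_Q$ to the bound only where it is already close to it. This removes the degree from the exponent.

*Proof of Theorem 2.3(i).* Choose a partition with at most $n$ intervals and $E\le Cn^{-a}$, and add the nodes $iT/n$. The resulting partition $\mathcal T$ has at most $2n$ intervals, $h\le T/n$, and still $E\le Cn^{-a}$.

Fix $Q\in\mathcal T$, and write $p=p_Q$ and $\varepsilon=|Q|^{-1/2}E_Q\le1$. If $\varepsilon=0$, take $v=p$ on $Q$. Otherwise set

$$\delta:=\tfrac13\big(h^\beta\varepsilon^{2+2\beta}\big)^{1/(3+2\beta)}\le\tfrac13.$$

If $p$ is not constant, split $Q$ at the points where $p\in\{\delta,1-\delta\}$. There are at most $2r$ of them. On each resulting interval $Q'$, put $v=\bar u$ if $\bar u$ is almost everywhere constant on $Q'$. Otherwise put

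$$v=\begin{cases}0&\text{if }p\le\delta\text{ on }Q',\\1&\text{if }p\ge1-\delta\text{ on }Q',\\p&\text{if }\delta<p<1-\delta\text{ on }Q'.\end{cases}$$

In all cases $|v-\bar u|\le|p-\bar u|+\delta$.

Consider $A=Q'\cap\{\mu>0\}$. The integral $\int_A|\mu||v-\bar u|$ vanishes unless $0<|A|<|Q'|$ and $p>\delta$ on $Q'$. In that case $|p-\bar u|>\delta$ on $A$, so

$$|A|\le h\varepsilon^2/\delta^2\qquad\text{and}\qquad|v-\bar u|\le2|p-\bar u|^2/\delta\ \text{ on }A.$$

The set $Q'\cap\{\mu<0\}$ is treated symmetrically. Applying Lemma 3.3(b) on each $Q'$ and summing, we obtain

$$|Q|^{-1}\Phi_Q(v)\le C\Big(\varepsilon^2+\delta^2+\Big(\frac{h\varepsilon^2}{\delta^2}\Big)^{\beta}\frac{\varepsilon^2}\delta\Big)\le C(\varepsilon^2+\delta^2).$$

Hölder's inequality now gives

$$\Phi(v)\le CE^2+C\big(h^\beta E^{2+2\beta}\big)^{2/(3+2\beta)}\le Cn^{-2\rho_*}.$$

After the new nodes of all $m$ components are inserted, $v$ is an admissible discrete control on a partition with at most $2n(1+2rm)$ intervals. Apply Lemma 3.2 on that partition, with $n=\lfloor N/(2+4rm)\rfloor$. ∎

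## 5. Convergence results for repeated bisection

We show that $\bar u$ is within $O(h^a)$ of a bound, in $L^2$, on the union of all intervals where that bound is active.

*Proof of Theorem 2.4(i).* The case $a\le1/2$ follows from Theorem 2.1 with $\beta=0$. The assertion for half-integers follows from the other cases by decreasing $a$. So let $n-\frac12<a<n+\frac12$ for an integer $n\ge1$.

We work in one interval of $\mathcal T_0$, rescaled so that its subintervals at level $l$ have length $h_l=2^{-l}$. Let $Z=\{\bar u=0\}$, and let $\mathcal A_l$ consist of the $Q\in\mathcal T_l$ with $|Q\cap Z|>0$. We shall prove that

$$Y_l:=\Big(\sum_{Q\in\mathcal A_l}\|\bar u\|_Q^2\Big)^{1/2}\le Ch_l^a. \tag{5.1}$$

The same estimate then holds for $1-\bar u$. Choose $v=0$ on the intervals of $\mathcal A_l$, and $v=1$ on the other intervals that meet $\{\bar u=1\}$ in positive measure. On the remaining intervals $\mu=0$, and we choose $v=p_Q$. Lemma 3.3(a) gives $\Phi(v)\le Ch_l^{2a}$, and Lemma 3.2 gives the theorem. It remains to prove (5.1).

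*Step 1: derivatives at density points.* For $Q\in\mathcal T_l$ put

$$D_Q:=\sum_{i\ge l}2^{(i-l)(n-1/2)}\Big(\sum_{Q'\in\mathcal T_i,\ Q'\subset Q}E_{Q'}^2\Big)^{1/2}.$$

Then $E_Q\le D_Q$. Since $a>n-\frac12$, Minkowski's inequality gives

$$\Big(\sum_{Q\in\mathcal T_l}D_Q^2\Big)^{1/2}\le Ch_l^a. \tag{5.2}$$

Call $z$ *regular* if it is a density point of $Z$ and is not a node at any level. Every $Q\in\mathcal A_l$ contains regular points. We claim that each of them satisfies

$$h_l^{s+1/2}|p_Q^{(s)}(z)|\le CD_Q,\qquad0\le s\le n-1. \tag{5.3}$$

Let $Q_i\in\mathcal T_i$ contain $z$. The inverse inequality $\sup_Q|p^{(s)}|\le C|Q|^{-s-1/2}\|p\|_Q$ and the bound $E_{Q_{i+1}}\le E_{Q_i}$ give

$$|(p_{Q_{i+1}}-p_{Q_i})^{(s)}(z)|\le Ch_i^{-s-1/2}E_{Q_i}.$$

For large $i$, the set $Z$ fills at least half of $Q_i$. Lemma 3.3(c) then gives $\|p_{Q_i}\|_{Q_i}\le CE_{Q_i}$, so that $|p_{Q_i}^{(s)}(z)|\le Ch_i^{a-s-1/2}\to0$. Summing the differences over $i\ge l$ proves (5.3).

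*Step 2: contraction over several levels.* Fix an integer $q\ge1$. For $Q\in\mathcal A_l$, let $W_Q$ be the union of the members of $\mathcal A_{l+q}$ contained in $Q$.

If there are at least $2r+1$ such members, then $Q$ contains $r+1$ regular points at mutual distance at least $2^{-q}h_l$. Lagrange interpolation and (5.3) with $s=0$ give $\|p_Q\|_Q\le C_qD_Q$.

If there are at most $2r$, expand $p_Q$ about a regular point $z$ in each member $Q'$. We use (5.3) for $s<n$ and the inverse inequality for $s\ge n$ to get

$$\|p_Q\|_{Q'}\le\sum_{s=0}^rh_{l+q}^{s+1/2}|p_Q^{(s)}(z)|\le CD_Q+C2^{-q(n+1/2)}\|p_Q\|_Q.$$

Since $\|\bar u-p_Q\|_Q\le D_Q$, both cases yield

$$\|\bar u\|_{W_Q}\le C_12^{-q(n+1/2)}\|\bar u\|_Q+C_qD_Q,$$

where $C_1$ does not depend on $q$. Every member of $\mathcal A_{l+q}$ lies in a member of $\mathcal A_l$. Hence (5.2) gives

$$Y_{l+q}\le C_12^{-q(n+1/2)}Y_l+C_qh_l^a.$$

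Choose $q$ with $C_12^{-q(n+1/2-a)}\le\frac12$. Then $h_{l+q}^{-a}Y_{l+q}\le\frac12h_l^{-a}Y_l+C$, which proves (5.1). ∎

## 6. Lower bounds

### 6.1. The model problem

For (2.4) we have

$$j(u)-j(w_+)=\tfrac12\|x\|^2+\tfrac12\|u-w_+\|^2+(w_-,u)_I.$$

Thus $\bar u=w_+$, $\mu=w_-$ and $\bar x=\bar\lambda=0$. Moreover, $j''(\bar u)(v,v)\ge\|v\|^2$, and (2.2) holds on all of $\mathcal U_{ad}$.

On any partition the discrete state is $\Lambda_h(u-\bar u)$, where $\Lambda_h$ is linear and $\|\Lambda_hv\|_{L^\infty}\le C\|v\|$ by (A.1) below. All admissible states are therefore uniformly bounded. We may cut off $x^2$ for large $|x|$ to meet the standing hypothesis on $g$, without changing $j$ or $j_h$ on $\mathcal U_{ad}$. There $j_h$ is strictly convex, with

$$j_h'(u)=\mu+(\mathrm{Id}+\Lambda_h^*\Lambda_h)(u-\bar u). \tag{6.1}$$

In particular $\bar u$ minimizes $j_h$ over $\mathcal U_{ad}$, so the whole error comes from discretizing the control.

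**Lemma 6.1.** *Consider a model problem. Let $S$ be a union of intervals of $\mathcal T$, and let $M,c_1,c_2>0$. Suppose that*

$$\bar u\le M\text{ on }S,\qquad\int_S\bar u\ge c_1M|S|,\qquad\int_S\mu v\ge c_2M\int_Sv\quad\forall\,v\in\mathcal U_h.$$

*Then $e\ge cM|S|^{1/2}$, where $c$ depends only on $c_1$, $c_2$ and $r$.*

*Proof.* We may assume that $e\le\frac12c_1M|S|^{1/2}$. Then $\int_S\bar u_h\ge\frac12c_1M|S|$ and $\|\bar u_h\|_S\le2M|S|^{1/2}$. Setting $\bar u_h$ to zero on $S$ gives a member of $\mathcal U_h$, so $\int_Sj_h'(\bar u_h)\bar u_h\le0$. By (6.1),

$$\tfrac12c_1c_2M^2|S|\le\int_S\mu\bar u_h\le Ce\|\bar u_h\|_S\le2CeM|S|^{1/2}.\qquad∎$$

We now define the building block of the first two examples. Let $\mathcal N_q$ be the cardinal B-spline of degree $q$ with knots $0,1,\dots,q+1$. On $[0,q+1]$ it is symmetric and $1$-Lipschitz, with values in $[0,1]$. On $[0,1]$ it equals $s^q/q!$. Given $\ell,\eta\in(0,1]$ and $\theta\in(0,\frac18]$, set

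$$\zeta:=\eta(\theta\ell)^\beta,\qquad M:=\zeta\theta^{q+1}.$$

Let $W$ be the continuous function supported in $[0,q+1]$ such that

- $W(s)=-\zeta(1-|s-\theta|/\theta)$ on $[0,2\theta]$;
- $W(s)=M\mathcal N_q(s)$ on $[3\theta,q+1-\theta]$;
- $W$ is affine on $[2\theta,3\theta]$ and on $[q+1-\theta,q+1]$.

A *tooth of type $(q,\ell,\theta,\eta)$* is a translate of $t\mapsto W(t/\ell)$. Its positive part is at most $M$ and has variation at most $CM$. The function $W_+-M\mathcal N_q$ is $O(M\theta^q)$ and vanishes outside a set of length $4\theta$. Hence

$$\int|W_+(t/\ell)-M\mathcal N_q(t/\ell)|^2\,dt\le C\ell M^2\theta^{2q+1}. \tag{6.2}$$

A tooth is bounded by $\zeta$ and has Lipschitz constant at most $\zeta/(\theta\ell)$. Its $\beta$-Hölder constant is therefore at most $2$. Consequently, a sum of nonoverlapping teeth that accumulate only at $0$, with $\eta\to0$, is continuous and has $\beta$-Hölder constant at most $4$.

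### 6.2. A sequence of partitions

*Proof of Theorem 2.2.* Put

$$\xi:=\frac{a-\rho}{r+1/2}>0,\qquad\omega:=\beta+(r+1+\beta)\xi,\qquad\nu:=\min\{1,\omega\}.$$

Then $\omega=\beta+\frac\sigma{1-\sigma}(a-\rho)$ and $\frac{1+\omega}2=a_0+\frac\tau{1-\tau}(a-\rho)$. So (2.3) is equivalent to

$$\rho=\max\Big\{\omega,\frac{1+\omega}2\Big\}=\omega+\frac{1-\nu}2.$$

Fix an integer $K\ge\max\{3,\,2+\xi,\,a/\rho\}$. Let $h_l:=2^{-K^l}$, let $\theta_l$ be the power of two in $(h_l^\xi/2,h_l^\xi]$, and let

$$n_l:=\big\lfloor2^{-l}h_l^{-\nu}/(r+1)\big\rfloor.$$

We use only $l\ge l_0$, where $l_0\ge2$ is so large that $\theta_l\le\frac18$ and $n_l\ge1$. Block $l$ consists of $n_l$ consecutive teeth of type $(r,h_l,\theta_l,2^{-l})$, starting at $t=2^{-l}$. It lies in $[2^{-l},2^{1-l}]$. Let $w$ be the sum of all blocks.

The parameter $M$ of block $l$ is $M_l\simeq2^{-l}h_l^\omega$. Thus

$$n_lM_l\le C4^{-l},\qquad M_l(n_lh_l)^{1/2}\simeq2^{-3l/2}h_l^\rho. \tag{6.3}$$

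The first bound shows that $w_+$ has bounded variation. We have obtained a model problem of class $\beta$.

Let $r\ge1$, and take the uniform partition of size $h_l$. For $i<l$, the positive part of block $i$ is a piecewise polynomial of degree at most $r$ with knots in $\theta_ih_i\mathbb Z$. It belongs to $\mathcal U_h$, because $K\ge2+\xi$ makes $\theta_ih_i$ a multiple of $h_l$. We approximate the positive part of block $l$ by the B-splines in (6.2), and the later blocks by zero. This gives

$$E\le Ch_l^\rho\theta_l^{r+1/2}+C\sum_{i>l}h_i^\rho\le Ch_l^a.$$

If $r=0$, we further refine the partition in $(2^{1-l},1)$ until the continuous function $\bar u$ is approximated there within $h_l^a$. The maximal length remains $h_l$, and the same bound holds.

Let $S$ be the union of the first intervals of the $n_l$ teeth in block $l$. On each such interval $Q$ we have $\bar u\le M_l$ and $\int_Q\bar u\ge cM_l|Q|$. Also, $\mu\ge\zeta_l/2$ on a subinterval of length $\theta_l|Q|$, where $\zeta_l$ is the parameter $\zeta$ of the block. For $v\in\mathcal U_h$, Lemma 3.3(c) yields

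$$\int_Q\mu v\ge c\,\zeta_l\theta_l^{r+1}|Q|\sup_Qv\ge cM_l\int_Qv.$$

Lemma 6.1 and (6.3) give $e\ge c2^{-3l/2}h_l^\rho$. Finally, $2^{3l/2}\le K^l=\log_2(1/h_l)$. ∎

In [6] the bound $E=O(h^a)$ is required as $h$ ranges over an interval. Our sequence extends to such a family. For any other $h<1/2$, take one interval of length $h$ in $(\frac12,1)$, where $\bar u=0$, and sufficiently short intervals elsewhere.

### 6.3. All partitions

*Proof of Theorem 2.3(ii).* Put $\xi:=2(a-\rho_*)>0$, so that $\rho_*=\beta+(1+\beta)\xi$. Let $J_l$ be the middle third of $\widetilde J_l:=(\frac1{l+1},\frac1l)$, and set

$$\ell_l:=2^{-l}|J_l|,\qquad\theta_l:=2^{-l\xi}.$$

Choose $l_0$ with $\theta_{l_0}\le\frac18$. For each $l\ge l_0$, fill $J_l$ with $2^l$ teeth of type $(0,\ell_l,\theta_l,1/l)$. Let $w$ be the sum of all these teeth. Their parameter $M$ is

$$M_l\simeq l^{-1-2\beta}2^{-l\rho_*}.$$

Since $\rho_*>1$, we have $\sum2^lM_l<\infty$. Thus $w$ defines a model problem of class $\beta$.

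*Best approximation.* Given a large integer $n$, we approximate $\bar u$ on $J_l$ in one of three ways.

- For $l\le n$, we represent $\bar u$ exactly by $O(2^l)$ affine pieces.
- For $n<l\le na/\rho_*$, we use the constant $M_l$. By (6.2), the error is at most $CM_l\theta_l^{1/2}\le C2^{-la}$.
- For $l>na/\rho_*$, we use zero. The error is at most $C2^{-l\rho_*}$.

Outside the $J_l$ we use zero. This takes $O(2^n)$ intervals and gives the total error $O(2^{-na})$. Hence $E_N=O(N^{-a})$.

*An averaging estimate.* Put $R:=12r^2$. Let $Q\subset J_l$ be an interval with $|Q|\ge R\ell_l$, and let $v$ be a polynomial of degree at most $r$ that is nonnegative on $Q$. Then

$$\int_Q\bar u\ge cM_l|Q|,\qquad\int_Q\mu v\ge cM_l|Q|\sup_Qv. \tag{6.4}$$

Indeed, over the support of one tooth, the mean of $\mu$ is $M_l$ and the mean of $\bar u$ is at least $M_l/2$. Whole teeth cover at least a third of any subinterval of $J_l$ of length at least $3\ell_l$. This gives the first bound. By Markov's inequality $\sup_Q|v'|\le2r^2|Q|^{-1}\sup_Qv$, we have $v\ge\frac12\sup_Qv$ on a subinterval of length $|Q|/(4r^2)\ge3\ell_l$. This gives the second.

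*The discrete solution.* Let $\mathcal T$ be any partition with $N$ intervals. Take the least $l\ge l_0$ with $2^l\ge8RN$. It suffices to show that

$$e\ge cM_l|J_l|^{1/2}, \tag{6.5}$$

since the right side is at least $cl^{-4}2^{-l\rho_*}$. There are three cases.

Suppose first that $|Q\cap J_l|<|J_l|/4$ for all $Q\in\mathcal T$. At most two intervals meet $J_l$ without lying in it, and they cover at most half of $J_l$. The intervals shorter than $R\ell_l$ have total length at most $NR\ell_l\le|J_l|/8$. So the union $S$ of the other intervals in $J_l$ satisfies $|S|\ge\frac38|J_l|$. Lemma 6.1 and (6.4) give (6.5).

Suppose next that some $Q\in\mathcal T$ satisfies $|Q\cap J_l|\ge|J_l|/4$ and $Q\subset\widetilde J_l$. Then $|Q|\le12|Q\cap J_l|$, and the Remez inequality gives $\sup_Qv\le C\sup_{Q\cap J_l}v$ for $v\in\mathcal U_h$. Since $|Q\cap J_l|\ge R\ell_l$, we can apply (6.4) on $Q\cap J_l$. Lemma 6.1 with $S=Q$ gives (6.5).

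In the remaining case, some $Q\in\mathcal T$ with $|Q\cap J_l|\ge|J_l|/4$ contains an outer third $J'$ of $\widetilde J_l$. The function $\bar u_h$ is a single polynomial on $Q$, and $\bar u=0$ on $J'$. Lemma 3.3(c), applied on $Q\cap\widetilde J_l$, gives

$$\|\bar u_h\|_{Q\cap J_l}\le C\|\bar u_h\|_{J'}\le Ce.$$

Hence $\|\bar u\|_{Q\cap J_l}\le Ce$, and the first bound in (6.4) gives (6.5). ∎

### 6.4. Half-integer orders

*Proof of Theorem 2.4(ii).* Choose a smooth $\psi$ supported in $[-1,1]$ with $0\le\psi\le\psi(0)=1$. Put $y_l:=(2r+4)4^l$ and

$$\phi(y):=\sum_{l\ge1}4^l\psi\big(4^{-l}(y-y_l)\big),\qquad\bar u(t):=t^n\phi\big(\log_2(1/t)\big).$$

The summands have disjoint supports. Each derivative of $\phi$ of positive order is bounded, and $0\le\phi(y)\le y$ for $y\ge0$. It follows that $0\le\bar u\le1$, that $\bar u\in W^{1,1}(0,1)$, and that $|\bar u^{(n+1)}(t)|\le C/t$.

Set $h_l:=2^{-y_l}$ and $\theta_l:=2^{-4^l}$. Then $\bar u$ vanishes on $[\theta_lh_l/2,\theta_lh_l]$. Let $\mu$ be a tent of height $\theta_l$ on each of these intervals, and zero elsewhere. The function $w=\bar u-\mu$ defines a model problem of class $0$.

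Consider any uniform partition of size $h$. On $(0,h)$ we have

$$\big|\bar u(t)-t^n\phi(\log_2(1/h))\big|\le Ct^n\log(h/t)\le Ch^n, \tag{6.6}$$

and this polynomial is admissible. On $(ih,(i+1)h)$ with $i\ge1$, a Taylor polynomial $p$ of degree $n$ has uniform error $\delta\le Ch^n/i$. As in [7, 12], the rescaled polynomial $(p+\delta)/(1+2\delta)$ is admissible and has error at most $2\delta$. Therefore

$$E^2\le Ch^{2n+1}\Big(1+\sum_{i\geq1} i^{-2}\Big)\le Ch^{2a}.$$

Now take $h=h_l$ with $l$ large, $S=(0,h_l)$ and $M=2\cdot4^lh_l^n$. By (6.6), $\bar u=4^lt^n+O(h_l^n)$ on $S$, so the first two conditions of Lemma 6.1 hold. For $v\in\mathcal U_h$, Lemma 3.3(c) gives

$$\int_S\mu v\ge c\,\theta_l^{r+2}\int_Sv=c\,h_l^{1/2}\int_Sv\ge M\int_Sv.$$

Hence $e\ge c4^lh_l^{n+1/2}\ge ch_l^a|\log h_l|$. ∎

## Appendix A. Estimates for the derivatives of the cost functionals

We first recall the stability of the DG scheme; compare [6, Appendix B] and [14]. Suppose that $y\in X_h^r$ satisfies $B(y,\varphi)=(F,\varphi)_I$ for all $\varphi\in X_h^r$, and set $y_0^-=0$. Testing with constants on $I_n$ gives $y_n^-=y_{n-1}^-+\int_{I_n}F$. On $I_n$, the polynomial $z=y-y_{n-1}^-$ solves

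$$(z',\varphi)_{I_n}+(z_{n-1}^+,\varphi_{n-1}^+)=(F,\varphi)_{I_n}.$$

This system is nonsingular, as the test functions $(t-t_{n-1})z'$ and the constants show. Scaling gives $\sup_{I_n}|z|\le C\int_{I_n}|F|$. Thus, on every partition,

$$\sup_{I_n}|y|\le C\int_0^{t_n}|F|\,dt. \tag{A.1}$$

If $|F|\le C|y|+|F_0|$ and $h$ is small, the discrete Gronwall inequality yields

$$\|y\|_{L^\infty(I)}\le C\|F_0\|. \tag{A.2}$$

By reversal of time [6, Lemma 3.6], the same holds for the equation $B(\varphi,y)=(\varphi,F)_I$.

*Proof of Lemma 3.1.* Let $x,\lambda,x_h,\lambda_h$ correspond to $u\in\mathcal U_{ad}$. Gronwall's inequality and the differential equations give

$$\|\lambda\|_{L^\infty}\le C,\qquad\|x-\bar x\|_{H^1}+\|\lambda-\bar\lambda\|_{H^1}\le C\|u-\bar u\|. \tag{A.3}$$

Together with (2.1), this proves the first estimate.

For $z\in H^1(I)$, let $\pi z\in X_h^r$ be the usual DG projection [14]. It satisfies $(\pi z)_n^-=z(t_n)$, and $z-\pi z$ is orthogonal on each $I_n$ to the polynomials of degree below $r$. Integration by parts shows that $B(z-\pi z,\varphi)=0$ for $\varphi\in X_h^r$. The Bramble–Hilbert lemma [3] gives $\|z-\pi z\|\le Ch^s\|z\|_{H^s}$ for integers $1\le s\le r+1$. We now have

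$$B(x_h-\pi x,\varphi)=(f(\cdot,x_h,u)-f(\cdot,x,u),\varphi)_I\qquad\forall\,\varphi\in X_h^r.$$

Apply (A.2), write $x=\bar x+(x-\bar x)$, and use (A.3). The result is

$$\|x-x_h\|\le C\|x-\pi x\|\le C(h^k+h\|u-\bar u\|).$$

Since $\lambda$ is bounded, the right sides of the two adjoint equations differ by at most $C(|\lambda-\lambda_h|+|x-x_h|)$. Let $\pi^*$ be the projection that interpolates at left endpoints instead. The same argument, run backward in time, gives

$$\|\lambda-\lambda_h\|\le C\big(\|\lambda-\pi^*\lambda\|+\|x-x_h\|\big)\le C(h^k+h\|u-\bar u\|).$$

Inserting these two bounds into (2.1) proves the second estimate. ∎

## References

1. R. Becker and B. Vexler, Optimal control of the convection-diffusion equation using stabilized finite element methods, Numer. Math., 106, (2007), 349–367.
2. P. Borwein and T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.
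3. S. C. Brenner and L. R. Scott, The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, 2008.
4. E. Casas and M. Mateos, Error estimates for the numerical approximation of Neumann control problems, Comput. Optim. Appl., 39, (2008), 265–295.
5. E. Casas and F. Tröltzsch, A general theorem on error estimates with application to a quasilinear elliptic optimal control problem, Comput. Optim. Appl., 53, (2012), 173–206.
6. W. Choi and Y.-P. Choi, A sharp error analysis for the discontinuous Galerkin method of optimal control problems, arXiv preprint, (2019).
7. B. Després, Polynomials with bounds and numerical approximation, Numer. Algorithms, 76, (2017), 829–859.
8. R. S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp., 28, (1974), 963–971.
9. F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, Quasi-best approximation in optimization with PDE constraints, arXiv:1904.07049.
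10. J. Henriques et al., A high-order discontinuous Galerkin method with mesh refinement for optimal control, Automatica, 85, (2017), 70–82.
11. M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl., 30, (2005), 45–61.
12. R. C. Kirby and D. Shapero, High-order bounds-satisfying approximation of partial differential equations via finite element variational inequalities, arXiv:2311.05880.
13. A. Rösch, Error estimates for linear-quadratic control problems with control constraints, Optim. Methods Softw., 21, (2006), 121–134.
14. D. Schötzau and C. Schwab, An *hp* a priori error analysis of the DG time-stepping method for initial value problems, Calcolo, 37, (2000), 207–232.
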